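# HOW FAR FROM OPTIMAL ARE THE CONTROLS COMPUTED BY THE LQRE ALGORITHM?

Claude

*Autonomous unpublished manuscript*

## Abstract

The LQRE algorithm for discrete-time optimal control finds stationary controls, which need not be optimal. We determine how much they can cost when the cost is a positive definite quadratic and the Jacobians of the nonlinearity range over given convex bodies. The worst ratio to the optimal cost is exactly $\sec^2\Theta$, where $\Theta$ is the largest angle between the trajectory spaces of two linear systems of the class. For a Lipschitz nonlinearity of loop gain $\gamma<1/\sqrt2$ the ratio is at most $(1-2\gamma^2)^{-2}$, whatever the horizon. For a family of models which includes reservoir networks, this bound is attained in the limit of long horizons, and beyond the threshold the ratio grows exponentially. Finally, with a fixed model in the Riccati equation, we find the relative gap that can be guaranteed in a number of iterations independent of the nonlinearity. As the Lipschitz constant tends to zero, it is asymptotically three times the worst gap of a stationary control.

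## 1. Introduction

This paper concerns the quality of the controls delivered by local methods of discrete-time optimal control. In the LQRE algorithm of Nedeljković [4], the dynamics are split into a linear model and a remainder, and a Riccati equation for the model supplies a feedback. The Riccati step is exact for linear-quadratic problems. For other problems it is shown in [4] that the accumulation points of the iterates are *desirable*, that is, stationary. Their cost is not compared with the optimal cost.

In applications such as reservoir control, the remainder may represent spill or seepage. Its slope is then bounded but can change abruptly, so that many local minima are possible. It is natural to ask how much is lost by stopping at one of them, and how much more is lost by stopping after a prescribed number of iterations.

Most global results exclude such minima by hypothesis or avoid them by initialization. Roulet, Srinivasa, Fazel and Harchaoui [7] proved convergence of iterative linear-quadratic methods to the optimum under a surjectivity condition on the linearized control-to-state map. Qu, Yu, Low and Wierman [6] and Han, Razaviyayn and Xu [2] optimized parametrized feedback laws for nearly linear regulators. They start from the linear-quadratic solution and require small Lipschitz constants for both the nonlinearity and its Jacobian. The closest work is that of Westenbroek, Simchowitz, Jordan and Sastry [8]. For continuous-time regulators they showed that stationary trajectories decay exponentially under stabilizability, matching and smallness conditions, and they gave examples of failure. They did not determine the worst cost ratio.

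Our aim is to find this ratio exactly for quadratic tracking costs, with no matching condition and no bound on second derivatives. We then derive explicit bounds that do not depend on the horizon, and show that the LQRE algorithm does not approach its limiting guarantee uniformly. To our knowledge these results are new, although some of the ideas are not. Chavent [1] used angles between tangent directions to study nonlinear least squares. Our upper bound is a relative of the quasi-optimality estimate for oblique projections of Xu and Zikatanov [9]. Section 6 uses a resisting oracle in the manner of Nemirovsky and Yudin [5].

The problem and the algorithm are defined in Section 2, and the results are stated in Section 3. The exact formula is proved in Section 4, the explicit bounds in Section 5, and the results for a limited number of iterations in Section 6. Section 7 treats linear constraints by the penalty function method.

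## 2. Definitions and assumptions

Let $x_k\in R^n$, $u_k\in R^m$, $z_k\triangleq(x_k,u_k)$ for $k<N$, and $z_N\triangleq x_N$. Let

$$H_k=\begin{bmatrix}Q_k&P_k^T\\P_k&R_k\end{bmatrix}\quad(k<N),\qquad H_N=Q_N$$

be symmetric and positive definite. Sequences $z=(z_0,\dots,z_N)$ carry the inner product $\langle z,z'\rangle=\sum z_k^TH_kz_k'$ and its norm $\|\cdot\|$. All other spaces carry the Euclidean norm $|\cdot|$. Operator norms and transposes of operators refer to these inner products. The problem is to minimize

$$J(u)=\tfrac12\|r\|^2,\qquad r\triangleq z-\zeta,\tag{2.1}$$

subject to

$$x_{k+1}=A_kx_k+B_ku_k+E_k\phi_k(C_kz_k),\qquad x_0\text{ specified}.\tag{2.2}$$

Here $\zeta$ is a reference sequence, and $(A_k,B_k)$ is called the *model*.

A *class* is specified by $N$, the matrices $A_k,B_k,C_k,E_k,H_k$, and compact convex sets of matrices $\mathcal D_k$. A problem is *admissible* if each $\phi_k$ is continuously differentiable, with Jacobian in $\mathcal D_k$ everywhere. The initial state and the reference are arbitrary. In the *Lipschitz class* of radius $\ell>0$, $C_k=H_k^{1/2}$ and $\mathcal D_k$ consists of all matrices of spectral norm at most $\ell$.

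Since $J$ is coercive, it has a minimum $J^*$. The *gap* of a control is

$$G(u)\triangleq1-J^*/J(u),$$

with $G(u)=0$ if $J(u)=0$. Let $G_*$ be the supremum of $G(u)$ over all desirable controls of all admissible problems.

Write $\mathcal D=\mathcal D_0\times\dots\times\mathcal D_{N-1}$. For a sequence of matrices $D=(D_k)$, let $T_D$ be the space of solutions of

$$x_{k+1}=A_kx_k+B_ku_k+E_kD_kC_kz_k,\qquad x_0=0,$$

and let $\Pi_D$ be the orthogonal projection onto it. Thus $T_0$ belongs to the model. All these spaces have dimension $Nm$. The largest principal angle, defined by

$$\sin\angle(T,T')=\max\{\operatorname{dist}(s,T):s\in T',\ \|s\|=1\},$$

is a metric on subspaces of equal dimension. Put

$$\Theta\triangleq\max_{D,D'\in\mathcal D}\angle(T_D,T_{D'}),\qquad\theta\triangleq\max_{D\in\mathcal D}\angle(T_0,T_D),\qquad\rho\triangleq\sec^2\Theta\in[1,\infty].$$

Then $\Theta\leqslant2\theta$.

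We use the version of the LQRE algorithm in which the model is held fixed. Its Riccati equation is

$$S_k=Q_k+A_k^TS_{k+1}A_k-W_k^TV_k^{-1}W_k,\qquad S_N=Q_N,$$

with $V_k=R_k+B_k^TS_{k+1}B_k$ and $W_k=P_k+B_k^TS_{k+1}A_k$. The variables

$$v_k\triangleq V_k^{1/2}\left(u_k+V_k^{-1}W_kx_k\right)\tag{2.3}$$

parametrize the trajectories of (2.2), so we may regard $J$ as a function of $v$. By (4.6) and (4.7) of [4], the backward sweep computes the gradient of this function, and an iteration takes the following form.

STEP 1. Compute $g=\nabla J(v)$ and $\Delta=|g|^2$. If $\Delta=0$, stop.

STEP 2. Find the first $\varepsilon$ among $1,\frac12,\frac14,\dots$ for which

$$J(v-\varepsilon g)-J(v)+\tfrac12\varepsilon\Delta<0,\tag{2.4}$$

and replace $v$ by $v-\varepsilon g$.

The control after $i$ iterations is denoted by $u(i)$. It is kept constant once the algorithm has stopped.

Let $\mathcal A_Dv$ be the element of $T_D$ with coordinates (2.3) equal to $v$. Completion of squares shows that $\mathcal A_0$ is an isometry. Let $\mathcal Bw$ be the solution of

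$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad x_0=0,\tag{2.5}$$

for which $v=0$. With $D$ and $C$ acting stage by stage,

$$\mathcal A_D=\mathcal A_0+\mathcal BDC\mathcal A_D.\tag{2.6}$$

For the Lipschitz class define the two loop gains

$$\gamma\triangleq\ell\,\|(I-\Pi_0)\mathcal B\|\leqslant\delta\triangleq\ell\,\|\mathcal B\|.$$

Note that $(I-\Pi_0)\mathcal Bw$ is the solution of (2.5) of least norm. For constant matrices and a stabilizable model, $\|\mathcal B\|$ is bounded independently of $N$, because the $S_k$ are uniformly bounded and provide a strict Lyapunov function for the closed loop.

## 3. Statement of the results

THEOREM 1. *In every class $G_*\leqslant\sin^2\Theta$, so that $J(u)\leqslant\rho J^*$ for every desirable control when $\rho$ is finite. If each $\mathcal D_k$ has nonempty interior, then*

$$G_*=\sin^2\Theta,$$

*and the supremum is unchanged if only nondegenerate local minimizers of infinitely differentiable problems are counted.*

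THEOREM 2. *The following bounds hold for every model and horizon.*

(i) *In the Lipschitz class with $\gamma<1/\sqrt2$,*

$$\rho\leqslant(1-2\gamma^2)^{-2}.$$

(ii) *If $P_k=0$ and $x_{k+1}=A_kx_k+B_k(u_k+\phi_k(x_k))$, where $\|R_k^{1/2}\phi_k'Q_k^{-1/2}\|\leqslant\ell<1$, then*

$$\rho\leqslant\left(\frac{1+\ell^2}{1-\ell^2}\right)^2.$$

(iii) *If $P_k=0$, $R_k$ is diagonal and $x_{k+1}=A_kx_k+E_k\phi_k(u_k)$, where $\phi_k$ acts componentwise with slopes in $[1,\kappa]$, then*

$$\rho\leqslant\tfrac14(\kappa+\kappa^{-1})^2.$$

Part (iii) needs no smallness condition. In part (i) such a condition is unavoidable.

THEOREM 3. *Consider the Lipschitz class with $H_k=I$, $E_k=I$ and a constant model $(A,B)$, where $A$ is symmetric, $0\leqslant A\leqslant I$, and*

$$d^2\triangleq\lambda_{\min}\big((I-A)^2+BB^T\big)>0.$$

*Then $\gamma\leqslant\ell/d$ for all $N$, and as $N\to\infty$:*

(i) *if $\ell<d/\sqrt2$, then $\rho\to(1-2\ell^2/d^2)^{-2}$;*

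(ii) *if $\ell=d/\sqrt2$, then $\rho\to\infty$;*

(iii) *if $\ell>d/\sqrt2$, then $\rho\geqslant c\mu^N$ for some $c>0$ and $\mu>1$.*

A network of reservoirs corresponds to $A=I$, with $B$ an incidence matrix of full row rank.

The next two theorems concern the iterates themselves.

THEOREM 4. *In the Lipschitz class, let $\delta\leqslant\alpha\leqslant1/100$. For every admissible problem, every starting control and every $i$, either*

$$G(u(i))\leqslant12(1+18\alpha)\sin^2\theta\tag{3.1}$$

*or*

$$J(u(i))-J^*\leqslant(1-\alpha/13)^i\,\big(J(u(0))-J^*\big).\tag{3.2}$$

The rate involves neither the horizon nor the modulus of continuity of the Jacobians.

Let $G_M$ be the supremum of $G(u(M))$ over all admissible problems and all starting controls with $J(u(0))\leqslant2J^*$. This sequence is nonincreasing, and we denote its limit by $G_\infty$. Thus $G_\infty$ is the infimum of the gaps that can be guaranteed by fixing the number of iterations before the problem is seen.

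THEOREM 5. *Fix any horizon, model, weights and matrices $E_k$, not all $E_k$ being zero. There is a constant $\theta_1>0$ such that, in the Lipschitz class, as $\ell\to0$,*

$$G_*=(4+o(1))\,\theta_1^2\ell^2,\qquad G_\infty=(12+o(1))\,\theta_1^2\ell^2.$$

*In particular, $G_\infty/G_*\to3$.*

REMARK 3.1. On each single problem $\lim G(u(i))\leqslant G_*$, since the iterates have a desirable accumulation point [4]. Theorem 5 therefore measures the failure of this convergence to be uniform over the class.

REMARK 3.2. The threshold can be seen in a scalar regulator. Let

$$x_{k+1}=\varphi(x_k)+\tfrac12u_k,\qquad x_0=1,\qquad J=\tfrac12\sum_{k<N}(x_k^2+u_k^2)+x_N^2.$$

Given $\epsilon>0$, choose a smooth $\varphi$ with $\varphi(0)=0$, $\frac12\leqslant\varphi'\leqslant\frac32+\epsilon$, and $\varphi(x)=1+\frac12x$ on a neighbourhood of $[1,\infty)$. For the model $A=B=1$ we have $\gamma\leqslant1/\sqrt2+\epsilon$. The control $u_k\equiv-1$ gives $x_k\equiv1$ and is stationary, with costate identically $2$. It is a strict local minimizer of cost $N+1$, whereas $u=(-3,0,\dots,0)$ costs $5$.

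## 4. Proof of the exact bound

Let $z$ and $z'$ be trajectories of one admissible problem, with coordinates $v$ and $v'$. Let $D_k'$ be the mean of $\phi_k'$ over the segment from $C_kz_k$ to $C_kz_k'$. By convexity $D'\in\mathcal D$, and

$$z'-z=\mathcal A_{D'}(v'-v)\in T_{D'}.\tag{4.1}$$

If $D$ is the sequence of Jacobians along $z$, then $\nabla J(v)=\mathcal A_D^Tr$. Hence the control is desirable exactly when $\Pi_Dr=0$.

LEMMA 1. *If $\angle(T_D,T_{D'})\leqslant\omega\leqslant\pi/2$ for all $D'\in\mathcal D$, then every control satisfies*

$$2(J-J^*)\leqslant\big(\|\Pi_Dr\|+\|r\|\sin\omega\big)^2.$$

PROOF. Let $z+s$ be an optimal trajectory, and let $b$ be the expression in brackets. By (4.1), $\|(I-\Pi_D)s\|\leqslant\|s\|\sin\omega$, and so $-\langle r,s\rangle\leqslant b\|s\|$. Therefore

$$2(J-J^*)=-2\langle r,s\rangle-\|s\|^2\leqslant b^2.\qquad\square$$

The second lemma uses a standard logarithmic cut-off to reset a Jacobian at one point.

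LEMMA 2. *Let $\phi$ be continuously differentiable, with all its Jacobians in an open convex set $\mathcal O$. Given $\bar y$, $\hat D\in\mathcal O$ and $\epsilon>0$, there is an infinitely differentiable $\psi$ such that*

(i) *$|\psi|\leqslant\epsilon$, and $\psi(y)=0$ for $|y-\bar y|\geqslant\epsilon$;*

(ii) *$\psi(y)=(\hat D-\phi'(\bar y))(y-\bar y)$ near $\bar y$;*

(iii) *all Jacobians of $\phi+\psi$ lie in $\mathcal O$.*

PROOF. Let $\chi_0:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $a>0$ put

$$\chi(y)=\chi_0\big(a\log(|y-\bar y|/a)\big),\qquad\psi(y)=\chi(y)(\hat D-\phi'(\bar y))(y-\bar y),$$

with $\chi(\bar y)=1$. Then (i) and (ii) hold, and $|y-\bar y||\nabla\chi|=O(a)$. On the support of $\psi$ the Jacobian of $\phi+\psi$ equals

$$(1-\chi)\phi'(\bar y)+\chi\hat D+o(1),$$

uniformly as $a\to0$. The segment from $\phi'(\bar y)$ to $\hat D$ is a compact subset of $\mathcal O$, which gives (iii). $\square$

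PROOF OF THEOREM 1. The upper bound is Lemma 1 with $\Pi_Dr=0$ and $\omega=\Theta$.

For the converse we may suppose $\Theta>0$. Take $D,D'$ in the interior of $\mathcal D$ with $\omega\triangleq\angle(T_D,T_{D'})>0$. Choose a unit vector $s\in T_{D'}$ with $\|(I-\Pi_D)s\|=\sin\omega$, and set

$$x_0=0,\qquad\zeta=(I-\Pi_D)s/\sin\omega.$$

Apply Lemma 2 at the origin to the map $y\mapsto D_k'y$. This gives a smooth admissible $\phi_k$ which equals $D_ky$ near $y=0$ and equals $D_k'y$ at $y=C_ks_k\sin\omega$.

The trajectories near $z=0$ form a neighbourhood of zero in $T_D$, and $\zeta$ is a unit vector orthogonal to $T_D$. Thus $u=0$ is a nondegenerate local minimizer, of cost $\frac12$. But $s\sin\omega$ is also a trajectory, and its cost is $\frac12\cos^2\omega$. Hence $G_*\geqslant\sin^2\omega$. The angle is continuous in $(D,D')$ and the interior of $\mathcal D$ is dense in $\mathcal D$, so $\omega$ can be taken arbitrarily close to $\Theta$. $\square$

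REMARK 4.1. Replacing $\phi_k(y)$ by $t\phi_k(y/t)$ and $\zeta$ by $t\zeta$ preserves the gap in this example. For large $t$ the second derivatives become arbitrarily small. A positive bound on them therefore cannot improve Theorem 1 unless the reference is restricted too.

REMARK 4.2. If the Riccati equation is formed from the Jacobians along the nominal trajectory, as in the FORE-3 version of [4], then $\Delta=\|\Pi_Dr\|^2$. Lemma 1 then gives a global certificate at every iteration:

$$2(J-J^*)\leqslant\big(\sqrt\Delta+\sqrt{2J}\,\sin\Theta\big)^2.$$

## 5. Proof of the explicit bounds

PROOF OF THEOREM 2. (i) If $s\in T_D$, then (2.6) gives $(I-\Pi_0)s=(I-\Pi_0)\mathcal BDCs$. Since $|DCs|\leqslant\ell\|s\|$,

$$\sin\theta\leqslant\gamma.\tag{5.1}$$

Thus $\cos\Theta\geqslant\cos2\theta\geqslant1-2\gamma^2$.

(ii) Let $s=(x,u)\in T_{D'}$ and $w_k=(D_k'-D_k)x_k$. Then $s'=(x,u+w)\in T_D$. If $x=0$, then $s'=s$. Otherwise put $a=\|(x,0)\|$. The segment from $s$ to $s'$ has length at most $2\ell a$. Since $P_k=0$, it lies on a line whose distance from the origin is at least $a$. It therefore subtends an angle of at most $2\arctan\ell$, whose cosine is $(1-\ell^2)/(1+\ell^2)$.

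(iii) The map $\Lambda:(x,u)\mapsto(x,D^{-1}D'u)$ takes $T_{D'}$ onto $T_D$. It is self-adjoint, with spectrum in $[\kappa^{-1},\kappa]$. From $(\kappa I-\Lambda)(\Lambda-\kappa^{-1}I)\geqslant0$ we obtain the Kantorovich inequality

$$(\kappa+\kappa^{-1})\langle s,\Lambda s\rangle\geqslant\|s\|^2+\|\Lambda s\|^2\geqslant2\|s\|\|\Lambda s\|.$$

Hence $\cos\Theta\geqslant2/(\kappa+\kappa^{-1})$. $\square$

PROOF OF THEOREM 3. On sequences with $x_0=0$ define

$$(\mathcal L_Dz)_k=x_{k+1}-Ax_k-Bu_k-D_kz_k.$$

For $\lambda=(\lambda_1,\dots,\lambda_N)$ and $\lambda_{N+1}=0$,

$$\|\mathcal L_0^T\lambda\|^2=\sum_{k=1}^N\big(|\lambda_k-A\lambda_{k+1}|^2+|B^T\lambda_k|^2\big)\geqslant\sum_{k=1}^N\big(|(I-A)\lambda_k|^2+|B^T\lambda_k|^2\big)\geqslant d^2|\lambda|^2.$$

The first inequality follows on diagonalizing $A$, because the shift has norm at most one. Thus $\gamma\leqslant\ell/d$. Moreover,

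$$\mathcal L_D\text{ has a right inverse of norm at most }(d-\ell')^{-1}\quad\text{if all }\|D_k\|\leqslant\ell'<d.\tag{5.2}$$

For the lower bounds we construct two steady states. Let $X=[I\ \ 0]$ and $Y=[I-A\ \ {-B}]$. Choose unit vectors $p,y,q$ with

$$Y^Tp=dy,\qquad Yy=dp,\qquad Yq=0.$$

Then $q\perp y$. Let $\omega=\arcsin\min(\ell/d,1/\sqrt2)$, and put

$$s_\pm=q\cos\omega\pm y\sin\omega,\qquad\nu=y\cos\omega-q\sin\omega,\qquad F_\pm=[A\ \ B]\pm(d\sin\omega)\,ps_\pm^T.$$

Direct calculation gives

$$F_-s_-=Xs_-,\qquad(X-F_+)^Tp=(d\cos\omega)\,\nu,\qquad\nu^Ts_-=-\sin2\omega.\tag{5.3}$$

Let $t_k=\mu^{\min(k,N-k)}$, and define $D$ and $D'$ by

$$[A\ \ B]+D_k=\frac{t_k}{t_{k+1}}F_+,\qquad[A\ \ B]+D_k'=\frac{t_{k+1}}{t_k}F_-.$$

In cases (i) and (ii) take $\mu=1$. In case (iii) take $\mu>1$ close to $1$. In every case all these $D_k,D_k'$ have norm at most some $\ell'$, independent of $N$, with $\ell'\leqslant\ell$ and $\ell'<d$.

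By (5.3), the sequence

$$\hat s=(t_0s_-,\dots,t_{N-1}s_-,\ Xs_-)$$

satisfies the equations of $T_{D'}$ apart from $x_0=0$. Setting its initial state to zero and correcting by (5.2), we obtain $s\in T_{D'}$ with $\|s-\hat s\|=O(1)$. Next, for $z\in T_D$,

$$(d\cos\omega)\sum_{k<N}t_k\nu^Tz_k=\sum_{k<N}\big(t_kp^Tx_k-t_{k+1}p^Tx_{k+1}\big)=-p^Tx_N.$$

Hence

$$\hat\nu=\big(t_0\nu,\dots,t_{N-1}\nu,\ p/(d\cos\omega)\big)$$

is orthogonal to $T_D$.

If $\mu=1$, then

$$\sin\Theta\geqslant\frac{|\langle\hat\nu,s\rangle|}{\|\hat\nu\|\|s\|}\longrightarrow\sin2\omega.$$

Together with Theorem 2(i), this proves (i) and (ii). In case (iii), $\omega=\pi/4$ and $\nu=-s_-$. Thus $\|\Pi_Ds\|\leqslant\|s+\hat\nu\|=O(1)$, whereas $\|s\|\geqslant\mu^{\lfloor N/2\rfloor}-O(1)$. Consequently $\cos\Theta=O(\mu^{-N/2})$. $\square$

REMARK 5.1. The bound of Theorem 2(ii) is also attained as $N\to\infty$, for the scalar model $A=B=1$ with unit weights. Take $D_k=\ell$ and $D_k'=-\ell$. The sequence with $z_0=(0,1)$, $z_k=(1,\ell)$ for $0<k<N$, and $z_N=1$ lies in $T_{D'}$. The sequence with $z_k=(\ell,1)$ for $k<N$ and $z_N=-1$ is orthogonal to $T_D$. Hence $\liminf\sin\Theta\geqslant2\ell/(1+\ell^2)$.

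REMARK 5.2. The number $1/d$ is the discrete-time counterpart of the optimal $H_\infty$ gain found for symmetric systems by Lidström and Rantzer [3].

## 6. Proof of the bounds for a limited number of iterations

PROOF OF THEOREM 4. Put $\tau=\sin\theta$ and $\eta=\delta/(1-\delta)$. By (5.1), $\tau\leqslant\delta$. By (2.6), for $D\in\mathcal D$,

$$\|\mathcal A_D\|\leqslant(1-\delta)^{-1},\qquad\|\mathcal A_D-\mathcal A_0\|\leqslant\eta.$$

At the current iterate define

$$p=\mathcal A_0^Tr,\qquad e=\frac{\tau\|r\|+\delta|p|}{1-\delta},\qquad\Omega=2(J-J^*).$$

Then $|p|=\|\Pi_0r\|$, and $\mathcal A_D^Tr-p=\mathcal A_D^T(I-\Pi_0)r+(\mathcal A_D-\mathcal A_0)^T\Pi_0r$. Therefore

$$|\mathcal A_D^Tr-p|\leqslant e\quad\text{for all }D\in\mathcal D.\tag{6.1}$$

In particular $|g-p|\leqslant e$. Lemma 1 gives

$$\Omega\leqslant(|p|+\tau\|r\|)^2.\tag{6.2}$$

The gap never increases. It therefore suffices to show that an iteration which starts at a point violating (3.1) multiplies $\Omega$ by at most $1-\alpha/13$. At such a point $\Omega>12\tau^2\|r\|^2$. Thus $\tau\|r\|<0.29\sqrt\Omega$, and (6.2) gives $|p|>0.71\sqrt\Omega$. It follows that

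$$|g|\geqslant|p|-e=\frac{(1-2\delta)|p|-\tau\|r\|}{1-\delta}\geqslant0.4\sqrt\Omega.$$

If the accepted step exceeds $\alpha/2$, then by (2.4) $\Omega$ decreases by at least $\frac12\alpha|g|^2\geqslant\alpha\Omega/13$, as required.

Suppose instead that the accepted step is at most $\alpha/2$. Then the step $\frac12$ and some step $\varepsilon\leqslant\alpha$ were both rejected. We show that this implies (3.1), which is a contradiction.

By (4.1), the residual at $v-\varepsilon g$ is $r-\varepsilon\mathcal A_{D'}g$ for some $D'\in\mathcal D$. With $g'=\mathcal A_{D'}^Tr$ and $b=\alpha/(1-\alpha)^2$, the rejection of $\varepsilon$ gives

$$g^Tg'\leqslant\tfrac12(1+b)|g|^2.$$

By (6.1), $g^Tg'\geqslant|g|^2-2e|g|$ and $g^Tp\leqslant g^Tg'+e|g|$. Hence

$$|g|\leqslant ce,\qquad c\triangleq4/(1-b),\tag{6.3}$$

and

$$|p-\tfrac12g|^2=|p-g|^2+g^Tp-\tfrac34|g|^2\leqslant e^2+e|g|+(\tfrac12b-\tfrac14)|g|^2.\tag{6.4}$$

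Let a tilde denote values at $v-\frac12g$. By (4.1),

$$|\tilde p|\leqslant|p-\tfrac12g|+\tfrac12\eta|g|,\qquad\tau\|\tilde r\|\leqslant e+\tfrac12\eta|g|.$$

The rejection of the step $\frac12$ means that $\Omega\leqslant\frac12|g|^2+\tilde\Omega$. Applying (6.2) at the rejected point, and then (6.4) and (6.3), we find

$$\begin{aligned}\Omega&\leqslant\tfrac12|g|^2+2|p-\tfrac12g|^2+2(e+\eta|g|)^2\\&\leqslant\big[2+2c+bc^2+2(1+\eta c)^2\big]e^2.\end{aligned}$$

For $\alpha\leqslant1/100$ we have $b\leqslant1.03\alpha$, $c\leqslant4+4.2\alpha\leqslant4.05$ and $\eta c\leqslant4.1\alpha$. The bracket is therefore at most $12+43\alpha$. Since $|p|\leqslant(c+1)e$, the definition of $e$ gives $e\leqslant\tau\|r\|/(1-6.05\alpha)$. Thus

$$G=\frac{\Omega}{\|r\|^2}\leqslant\frac{12+43\alpha}{(1-6.05\alpha)^2}\,\tau^2\leqslant12(1+18\alpha)\tau^2,$$

which is (3.1). $\square$

PROOF OF THEOREM 5. Define

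$$\theta_1\triangleq\max\big\{\|(I-\Pi_0)\mathcal BUC\mathcal A_0\|:\ \|U_k\|\leqslant1\text{ for all }k\big\}.$$

It is positive, because a response to (2.5) with some $E_kw_k\neq0$ does not lie in $T_0$. By (2.6),

$$\mathcal A_{\ell U}=\mathcal A_0+\ell\,\mathcal BUC\mathcal A_0+O(\ell^2),\qquad\Pi_{\ell U}=\Pi_0+O(\ell),\tag{6.5}$$

uniformly in $U$. Hence $\sin\theta=\ell\theta_1+O(\ell^2)$. Also

$$(I-\Pi_{-\ell U})\mathcal A_{\ell U}=(I-\Pi_{-\ell U})(\mathcal A_{\ell U}-\mathcal A_{-\ell U})=2\ell(I-\Pi_0)\mathcal BUC\mathcal A_0+O(\ell^2).$$

With $\Theta\leqslant2\theta$, this gives $\sin\Theta=2\ell\theta_1+O(\ell^2)$, and Theorem 1 yields the formula for $G_*$. Theorem 4 with $\alpha=\delta$ gives

$$G_\infty\leqslant12(1+18\delta)\sin^2\theta=(12+o(1))\theta_1^2\ell^2.$$

For the opposite inequality we first construct a problem on which all steps in a certain direction are rejected. We then make the algorithm choose that direction.

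*The problem.* Choose $U$, a unit vector $a$ and a unit vector $\nu\perp T_0$ such that

$$\langle\nu,\mathcal BUCq\rangle=\theta_1,\qquad q\triangleq\mathcal A_0a.$$

Put $w_k=U_kC_kq_k$ and $c_k=C_kq_k/|C_kq_k|^2$, with $c_k=0$ if $q_k=0$. We may replace $U_k$ by $w_kc_k^T$, since this does not increase its norm or change $UCq$. By the maximality of $\theta_1$,

$$(\mathcal BUC\mathcal A_0)^T\nu=\theta_1a.\tag{6.6}$$

Fix $0<\sigma<1$ and $\sigma<\kappa<3\sigma$, and define

$$h(y)=\begin{cases}\sigma y,&y\leqslant0,\\\sigma y-\frac12y^2,&0\leqslant y\leqslant2\sigma,\\2\sigma^2-\sigma y,&y\geqslant2\sigma.\end{cases}$$

This function is continuously differentiable, with $|h'|\leqslant\sigma$ and $h(y)\geqslant\sigma y-\frac12y^2$. With $t=\ell\theta_1$, take

$$\phi_k(y)=\ell t\,h(c_k^Ty/t)\,w_k,\qquad x_0=0,\qquad\zeta=\kappa tq-\nu.$$

All Jacobians of this problem have norm at most $\sigma\ell$.

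Write $v=t\xi$ and $z=t\hat z$. Then

$$\hat z=\mathcal A_0\xi+\ell\,\mathcal B\Phi(\hat z),\qquad\Phi_k(\hat z)\triangleq h(c_k^TC_k\hat z_k)\,w_k,$$

and

$$t^{-2}\big(J(t\xi)-\tfrac12\big)=\theta_1^{-1}\langle\nu,\mathcal B\Phi(\hat z)\rangle+\tfrac12\|\hat z-\kappa q\|^2.$$

The map $\Phi$ does not depend on $\ell$. As $\ell\to0$, $\hat z\to\mathcal A_0\xi$ together with its first derivatives, uniformly on bounded sets. The right side therefore converges in the same sense to a function $\Psi(\xi)$, and

$$\Psi(ya)=h(y)+\tfrac12(y-\kappa)^2.$$

Consequently

$$\Psi(ya)-\Psi(0)\geqslant(\sigma-\kappa)y,\qquad2\big[\Psi(0)-\Psi((\kappa+\sigma)a)\big]=(\kappa+3\sigma)(\kappa-\sigma).\tag{6.7}$$

Since $J(0)\to\frac12$, the gap at $v=0$ is at least

$$\big[(\kappa+3\sigma)(\kappa-\sigma)-o(1)\big]t^2.\tag{6.8}$$

By (6.2) it is also $O(\ell^2)$, so $J(0)<2J^*$ for small $\ell$.

*The rejected direction.* Let $\hat D=-\sigma\ell U$ and $\hat g=\mathcal A_{\hat D}^T(\nu-\kappa tq)$. This would be the gradient at $v=0$ if the Jacobians there were $\hat D$. By (6.5) and (6.6),

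$$\hat g=-t(\kappa+\sigma)a+O(\ell^2).$$

Consider

$$\Xi(v,g,\varepsilon)\triangleq\frac{J(v-\varepsilon g)-J(v)}{\varepsilon}+\tfrac12|g|^2,$$

which extends continuously to $\varepsilon=0$. By (6.7), uniformly for $\varepsilon\in[0,1]$,

$$t^{-2}\,\Xi(0,\hat g,\varepsilon)\geqslant\tfrac12(\kappa+\sigma)(3\sigma-\kappa)-o(1).$$

Now fix a sufficiently small $\ell$. By compactness there is $c_0>0$ such that $\Xi\geqslant c_0$ for all $\varepsilon\in[0,1]$ and all $(v,g)$ in a bounded neighbourhood $\mathcal N$ of $(0,\hat g)$.

*The choice of Jacobians.* Let $M$ and $\epsilon>0$ be given, and start the algorithm at $v=0$. For $i=0,\dots,M-1$ in turn, use Lemma 2 to make the Jacobian of each $\phi_k$ equal to $\hat D_k$ at the $i$th nominal trajectory. Change $\phi_k$ by at most $\epsilon/M$, within a ball that contains none of the finitely many other points at which it has so far been evaluated. No change is needed at a point that has already been nominal.

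These changes preserve all values and Jacobians used in earlier iterations. We thus obtain one admissible problem, with nonlinearities uniformly within $\epsilon$ of the original ones, whose Jacobians equal $\hat D$ at each of the first $M$ iterates.

Since $\delta<1$, the trajectories of the two problems with the same $v$ differ by $O(\epsilon)$, and so do their costs on bounded sets. At each of the first $M$ iterates the gradient of the modified problem is therefore $\hat g+O(|v|+\epsilon)$. While $(v,g)\in\mathcal N$, the left side of (2.4) for that problem is at least $c_0\varepsilon-O(\epsilon)$, so an accepted step is $O(\epsilon)$. By induction, for sufficiently small $\epsilon$, the pair $(v,g)$ stays in $\mathcal N$ and the $M$th iterate is $O(M\epsilon)$.

Letting $\epsilon\to0$ shows that $G_M$ is at least the quantity (6.8), for every $M$. Hence

$$\liminf_{\ell\to0}\frac{G_\infty}{\theta_1^2\ell^2}\geqslant(\kappa+3\sigma)(\kappa-\sigma).$$

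The right side tends to $12$ as $\sigma\to1$ and $\kappa\to3$. $\square$

## 7. Problems with constraints

Add to an admissible problem of the Lipschitz class the linear constraints

$$\Gamma_kz_k=b_k,\qquad k=0,\dots,N.\tag{7.1}$$

Assume that they can be satisfied, and let $J_c^*$ be the constrained minimum. In [4] such problems are treated by applying the LQRE algorithm to

$$J_{\mathscr K}(u)=J(u)+\tfrac12\mathscr K\sum_{k=0}^N|\Gamma_kz_k-b_k|^2$$

for increasing values of $\mathscr K$. The usual convergence theorem for this procedure concerns global minimizers of $J_{\mathscr K}$. The following one needs only desirable controls.

THEOREM 6. *Suppose that, for every $w$, equation (2.5) has a solution with $\Gamma_kz_k=0$ for all $k$ and $\ell\|z\|\leqslant\gamma_c|w|$, where $\gamma_c<1/\sqrt2$. Then, for every $\mathscr K>0$, every desirable control $u_{\mathscr K}$ of $J_{\mathscr K}$ satisfies*

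$$J_{\mathscr K}(u_{\mathscr K})\leqslant(1-2\gamma_c^2)^{-2}J_c^*.\tag{7.2}$$

*These controls are bounded. Each of their accumulation points as $\mathscr K\to\infty$ satisfies (7.1) and has cost at most $(1-2\gamma_c^2)^{-2}J_c^*$.*

PROOF. Let $\|\cdot\|_{\mathscr K}$ be the norm defined by the weights $H_k+\mathscr K\Gamma_k^T\Gamma_k$. Completing the square gives

$$J_{\mathscr K}=\tfrac12\|z-\zeta'\|_{\mathscr K}^2+j$$

for some $\zeta'$ and some constant $j\geqslant0$.

Any $s\in T_D$ solves (2.5) with $w=DCs$. Let $z$ be the solution supplied by the hypothesis for the same $w$. Then $s-z\in T_0$, and

$$\|z\|_{\mathscr K}=\|z\|\leqslant\gamma_c\|s\|\leqslant\gamma_c\|s\|_{\mathscr K}.$$

Thus, in the new inner product, $\sin\theta\leqslant\gamma_c$ and $\cos\Theta\geqslant1-2\gamma_c^2$. Applying Theorem 1 to $J_{\mathscr K}-j$, and using $j\geqslant0$ and $\min J_{\mathscr K}\leqslant J_c^*$, we obtain (7.2).

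This inequality bounds $J(u_{\mathscr K})$, and hence $u_{\mathscr K}$. It also shows that the violation of (7.1) is $O(\mathscr K^{-1/2})$. The remaining assertions follow by continuity. $\square$
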